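\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[body={14.5cm,22cm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{\large When can uncertainty hasten entry? Sharp cost thresholds for entry-exit decisions with implementation delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar-Ilan and Strange found numerically that uncertainty can hasten an investment that takes time to build and can be abandoned. We determine the costs for which this is possible. Let the entry delay exceed the exit delay by $h\geq0$, let $r$ be the discount rate, let $K>0$ be the sum of the entry and exit costs, and let $c>0$ be the running cost net of interest on the exit cost. Some nonnegative martingale price induces entry below the certainty trigger if and only if $K<ch\,e^{1+rh}$, and for a single investment we find the infimum of the possible entry prices explicitly. Among time-homogeneous Markov martingales with convex put prices, the critical cost is exactly $ch$. If $K\geq ch$, the entry trigger is strictly increasing and the exit trigger is strictly decreasing in volatility, for geometric Brownian motions with drift below $r$ and for driftless diffusions with smooth, bounded and nondegenerate local volatility. This holds without re-entry and, under a bound on the drift, with unlimited re-entry. If $K<ch$, it fails for geometric Brownian motions with sufficiently negative drift.\\
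\noindent\textit{Key Words}: entry-exit decision; implementation delay; investment-uncertainty relationship; delay differential equation; total positivity\\
\noindent\textit{Mathematics Subject Classification (2020)}: 60G40; 91B06; 91G50
\end{abstract}

\section{Introduction}\label{intro}

A firm may pay an entry cost $K_I$ to start a project, which earns a random price $P$ against a running cost $C$, and it may later pay an exit cost $K_O$ to close the project. Does more uncertainty about the price make the firm enter later or earlier? When decisions take effect at once, the standard answer is later; see Dixit \cite{Dix89}.

Delays can reverse this answer. In \cite{BaSt96}, Bar-Ilan and Strange added a construction lag to Dixit's model and found numerically that the entry trigger can fall as volatility rises. S{\o}dal \cite{So06} revisited their computations by a discount factor method. Maoz \cite{Ma08} modified the model to make it analytically solvable and obtained a reversal for long lags. Marmer and Slade \cite{MaSl18} found the effect in data on copper mines. Kwon \cite{Kw10} showed that an exit option can produce a similar reversal, without any lag, for a firm with declining profits. A\"{\i}d \textit{et al.}\ \cite{Aid15} solved an irreversible problem with a lag, and remarked that the known reversals occur only in particular ranges of parameters. Zhang \cite{Zh15} solved the entry-exit problem for one investment, a geometric Brownian price and equal delays. He also pointed out that the equations of \cite{BaSt96} had not been shown to have a unique solution.

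To our knowledge, no sharp condition on the costs was known that rules out the reversal when entry is slower than exit. We give such conditions. Let $\delta_I\geq\delta_O$ be the entry and exit delays and $r$ the discount rate. Put
\[
h:=\delta_I-\delta_O,\qquad K:=K_I+K_O,\qquad c:=C-rK_O,
\]
and assume that $K,c>0$. For a constant price, the entry trigger is $C+rK_I$. Our results are as follows.
\begin{enumerate}[(1)]
\item Some nonnegative martingale price makes entry optimal below $C+rK_I$ if and only if $K<ch\,e^{1+rh}$. For a single investment, we find the infimum of the entry prices over all such martingales (Theorem \ref{t:Free} and Corollary \ref{c:Free}).
\item For time-homogeneous Markov martingales with convex put prices, the corresponding condition is $K<ch$ (Theorem \ref{t:Markov}, which also allows a trend). This class contains the exponential L\'evy martingales and the usual local volatility models.
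\item If $K\geq ch$, higher volatility strictly raises the entry trigger and strictly lowers the exit trigger. We prove this for geometric Brownian motions with drift $\mu<r$ and for the driftless diffusions of Section \ref{Prel}, either without re-entry or, if $e^{\mu h}\leq1+rh$, with unlimited re-entry. If $K<ch$, the entry trigger is not increasing for some geometric Brownian motions with negative drift (Theorem \ref{t:Mono}).
\end{enumerate}
Thus, in the settings of (2) and (3), a reversal requires the sunk cost to be smaller than the running cost over the excess delay. The thresholds in (1) and (2) do not depend on how often the firm may re-enter. Each threshold is sharp over a class of prices; we do not compute the critical cost for one fixed drift or one fixed volatility function.

We proceed in three steps. First, we compare immediate entry with entry after a random time whose law solves a delay differential equation. The same equation produces the extremal prices, and its oscillation threshold accounts for the factor $e$. Second, for Markov prices, we postpone entry until a first passage time and bound the loss by a differential inequality in the length of the delay. Finally, for diffusions, we use total positivity to replace the payoff by an eigenfunction, and we estimate the eigenfunction by Krein's spectral representation.

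The paper is organized as follows. Section \ref{Prel} collects classical facts about diffusions. Section \ref{Post} contains two lemmas on postponing entry, and Section \ref{Model} states the model. Sections \ref{Free}, \ref{Markov} and \ref{Diff} prove (1), (2) and (3), respectively.

\section{Some results concerning one-dimensional diffusions}\label{Prel}

The facts in this section are needed only in Section \ref{Diff}. Fix $r>0$, let $B$ be a Brownian motion, and consider on $(0,\infty)$ the equation
\begin{equation}\label{e:SDE}
\mathrm{d}X(t)=\mu X(t)\dd t+\sigma s(X(t))\dd B(t),\qquad\sigma>0,
\end{equation}
in one of the following cases.
\begin{enumerate}
\item[(A)] $s(x)=x$ and $\mu<r$.
\item[(B)] $\mu=0$, and $y\mapsto e^{-y}s(e^y)$ is smooth, bounded below by a positive constant, and bounded together with each of its derivatives.
\end{enumerate}
Put $v:=\sigma^2/2$, $\Gamma f:=s^2f''$, $\LL f:=v\Gamma f+\mu xf'$, $Q_tf(x):=\E^x[f(X(t))]$ and $R:=\int_0^\infty e^{-rt}Q_t\dd t$. Let $\psi$ and $\varphi$ be the positive increasing and decreasing solutions of $\LL f=rf$, and let $m$ be the speed density. For $\rho\geq0$, let $u_\rho$ be a positive increasing solution of $\Gamma u=\rho u$ with $u_\rho(0^+)=0$. It is convex and does not depend on $\sigma$.

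In case (A), $\psi=x^\beta$ and $\varphi=x^{-\theta}$, where $\beta>1$, $\theta>0$ and
\begin{equation}\label{e:theta}
v\theta(\theta+1)-\mu\theta=r=v\beta\theta,\qquad
\frac{\mathrm{d}\theta}{\mathrm{d}v}=-\frac{\theta^2}{r}\cdot\frac{\beta(\theta+1)}{\beta+\theta}.
\end{equation}
Here $\beta$ is strictly decreasing in $v$, $m\propto x^{\theta-\beta-1}$, and $u_\rho=x^\lambda$ with $\lambda\geq1$, $\lambda(\lambda-1)=\rho$. In case (B), $\psi=u_{r/v}$, $\psi'(0^+)=0$ and $m\propto s^{-2}$.

We say that $f$ \emph{contains} the pattern $(+,-,+)$ if $f(x_1)>0$, $f(x_2)<0$ and $f(x_3)>0$ for some $x_1<x_2<x_3$, and similarly for other alternating patterns.

\begin{theorem}\label{t:Clas}
The following are true.
\begin{enumerate}[{\rm (i)}]
\item\label{i:Green} With a suitable normalization of $m$, for piecewise continuous $f$ of linear growth,
\[
Rf(x)=\varphi(x)\int_0^xf\psi m\dd y+\psi(x)\int_x^\infty f\varphi m\dd y.
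\]
Hence $(Rf/\psi)'$ has the sign of $-\int_0^xf\psi m\dd y$, and $(Rf/\varphi)'$ has the sign of $\int_x^\infty f\varphi m\dd y$. Moreover, $\int_0^1\varphi m\dd y=\int_1^\infty\psi m\dd y=\infty$.

\item\label{i:Sign} If $f$ has polynomial growth and $Q_tf$ contains an alternating pattern, then $f$ contains the same pattern.

\item\label{i:Reg} The functions $\psi,\varphi,u_\rho$, their reciprocals and their derivatives have at most power growth at $0$ and $\infty$, and $Q_tu_\rho$ is a positive multiple of $u_\rho$. Let $f$ vanish near $0$ and have polynomial growth, and let $t>0$. Then $Q_tf$ is smooth, it vanishes at $0$ faster than any power together with its derivatives, and $\partial_vQ_tf=t\Gamma Q_tf$. If $f$ is also $C^1$ and piecewise $C^2$, with derivatives of polynomial growth, then $Q_t$ commutes with $\Gamma$ and $\LL$ on $f$.

\item\label{i:Ratio} Let $x<y$. The ratio $u_\rho(x)/u_\rho(y)$ is continuous in $\rho\geq0$ and tends to $0$ as $\rho\to\infty$. The functions $\partial_v\log(\psi m)$ and $\partial_v\log(\varphi m)$ are strictly decreasing and strictly increasing in $x$, respectively, and have logarithmic growth.

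\item\label{i:Krein} In case {\rm (B)}, for each $b>0$ there is a nonzero positive measure $\nu$ on $(0,\infty)$ such that
\[
\Phi(\rho):=\frac{bu_\rho'(b)}{u_\rho(b)}=1+\int\frac{\rho}{\rho+t}\,\nu(\mathrm{d}t),\qquad\rho\geq0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For \eqref{i:Green}, see \cite[Chapter II]{BoSa02}. Statement \eqref{i:Sign} is the variation diminishing property of the totally positive transition density \cite{KaMc59}, \cite[Chapter 5]{Ka68}. In the variable $\log x$, the generator is uniformly elliptic with smooth bounded coefficients. So \eqref{i:Reg} follows from Gronwall's inequality and Gaussian bounds \cite{Fr64}, because $Q_t$ is a convolution in case (A) and $v$ only rescales time in case (B). Statement \eqref{i:Ratio} is explicit in case (A). In case (B) it holds because ratios of fundamental solutions are Laplace transforms of passage times of the diffusion generated by $\Gamma$, evaluated at $\rho$ or $r/v$. Statement \eqref{i:Krein} is Krein's representation \cite{KoWa82} for the string $(0,b]$ with density $s^{-2}$, which has length $b$ and no atom at $b$.
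\end{proof}

\section{Two useful lemmas}\label{Post}

In this section, we compute what is gained by postponing an entry decision. All filtrations satisfy the usual conditions, $\F_0$ is trivial, and discounted quantities vanish at time $\infty$.

Let $r,c,K>0$, $h\geq0$ and $N\in\{1,2,\dots,\infty\}$. Let $X\geq0$ be a measurable process, not necessarily adapted, with $\E\int_0^\infty e^{-rt}X(t)\dd t<\infty$. A \emph{strategy} is a sequence $\xi=(S_n,T_n)_{n\geq1}$ of pairs of stopping times, called rounds, such that
\begin{equation}\label{e:Adm}
S_n+h\leq T_n\leq S_{n+1},\qquad S_n=\infty\ \text{ for } n>N.
\end{equation}
Its payoff is
\begin{equation}\label{e:Y}
Y(\xi):=\sum_{n\geq1}\left(\int_{S_n+h}^{T_n}e^{-rt}(X(t)-c)\dd t-Ke^{-r(S_n+h)}\right).
\end{equation}
By dominated and monotone convergence, $\E Y(\xi)\in[-\infty,\infty)$ is the limit of the expected partial sums.

\begin{lemma}\label{l:Post}
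Fix $\xi$ and $j$, and write $S=S_j$, $T=T_j$, $S'=S_{j+1}$. Let $\tau$ be a stopping time with $S\leq\tau\leq S'$, and let $E\in\F_\tau$. There is a strategy $\xi'$ with the same first $j-1$ rounds, whose other entry times are among $\tau,S_{j+1},S_{j+2},\dots$, such that
\[
Y(\xi')=Y(\xi)+Ke^{-r(S+h)}-\int_{S+h}^{T}e^{-rt}(X(t)-c)\dd t\qquad\text{on }E,
\]
while outside $E$
\[
Y(\xi')=Y(\xi)+Ke^{-r(S+h)}-Ke^{-r(\tau+h)}-\int_{S+h}^{T\wedge(\tau+h)}e^{-rt}(X(t)-c)\dd t+Z,
\]
where
\[
Z:=\one_{\{S'<\tau+h\}}\left(Ke^{-r(S'+h)}+\int_{\tau+h}^{S'+h}e^{-rt}(X(t)-c)\dd t\right).
\]
\end{lemma}
\begin{proof}
On $E$, delete round $j$. Outside $E$, replace round $j$ by $(\tau,T\vee(\tau+h))$ if $S'\geq\tau+h$, and replace rounds $j$ and $j+1$ by the single round $(\tau,T_{j+1})$ if $S'<\tau+h$. Renumber the later rounds. The times affected by the first distinction are at least $\tau$, and those affected by the second are at least $\tau+h$. Hence the new times are stopping times. The formulas follow by subtraction.
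\end{proof}

The next lemma supplies prices for which postponement does not pay.

\begin{lemma}\label{l:Coll}
Let $0\leq\mu<r$, and let $\Sigma:[0,\infty)\to(0,1]$ be nonincreasing and Lipschitz with $\Sigma(0)=1$. Let $\mathbb{P}(\zeta>t)=\Sigma(t)$, and give $X(t):=xe^{\mu t}\one_{\{t<\zeta\}}/\Sigma(t)$ its natural filtration. If
\begin{equation}\label{e:Coll}
xe^{\mu h}>\operatorname*{ess\,sup}_{t\geq0}\big(c\Sigma(t+h)+rK\Sigma(t)-K\Sigma'(t)\big),
\end{equation}
then, for every $N$, the single round $(0,\zeta\vee h)$ maximizes $\E Y$, and every maximizer has $S_1=0$.
\end{lemma}
\begin{proof}
By \eqref{e:Coll}, $X\geq c$ on $[h,\zeta)$. In this filtration, every stopping time $S_1$ satisfies $S_1\wedge\zeta=t\wedge\zeta$ for a constant $t\in[0,\infty]$ (see \cite{De70}). Since $X=0$ from time $\zeta$ on,
\[
\E Y(\xi)\leq\Psi(t):=\int_{t+h}^\infty e^{-ru}\big(xe^{\mu u}-c\Sigma(u)\big)\dd u-Ke^{-r(t+h)}\Sigma(t),
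\]
and the round $(0,\zeta\vee h)$ attains $\Psi(0)$. For almost every $t$,
\[
e^{r(t+h)}\Psi'(t)=-xe^{\mu(t+h)}+c\Sigma(t+h)+rK\Sigma(t)-K\Sigma'(t)<0.\qedhere
\]
\end{proof}

\section{The model}\label{Model}

The price $P$ is a nonnegative adapted right-continuous process with $\E\int_0^\infty e^{-rt}P(t)\dd t<\infty$. The firm may invest at most $N$ times. Its $n$th entry decision is made at a stopping time $S_n$ and takes effect at $S_n+\delta_I$. Its $n$th exit decision is made at a stopping time $T_n$ and takes effect at $T_n+\delta_O$. An exit cannot take effect before the corresponding entry, and a new entry decision cannot precede the last exit decision. With $h=\delta_I-\delta_O$, these are the constraints \eqref{e:Adm}. The maximal expected present value is
\begin{equation}\label{e:J}
J:=\sup_\xi\E\sum_{n\geq1}\left(\int_{S_n+\delta_I}^{T_n+\delta_O}e^{-rt}(P(t)-C)\dd t-e^{-r(S_n+\delta_I)}K_I-e^{-r(T_n+\delta_O)}K_O\right).
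\end{equation}
We say that \emph{immediate entry is optimal} if the supremum is unchanged by the restriction $S_1=0$. Throughout, we assume that
\[
\delta_I\geq\delta_O\geq0,\qquad K=K_I+K_O>0,\qquad c=C-rK_O>0,
\]
and we write $\bar c:=C+rK_I=c+rK$.

Since $e^{-r(T_n+\delta_O)}=e^{-r(S_n+\delta_I)}-\int_{S_n+\delta_I}^{T_n+\delta_O}re^{-rt}\dd t$, we have
\begin{equation}\label{e:Red}
J=e^{-r\delta_O}\sup_\xi\E Y(\xi)\qquad\text{with } X(t)=P(t+\delta_O).
\end{equation}
If $e^{-\mu t}P(t)$ is a martingale, we may condition on $\F_t$ and take $X(t)=e^{\mu\delta_O}P(t)$ instead. This removal of the common part of the delays is the transformation of \cite{Ok05,Zh15}.

\begin{remark}
\begin{enumerate}[(1)]
\item For a geometric Brownian price, the case $N=1$, $\delta_I=\delta_O$ is the problem of \cite{Zh15}, and the case $N=\infty$, $\delta_O=0$ is that of \cite{BaSt96}.
\item For the deterministic price $pe^{\mu t}$ with $0\leq\mu<r$, immediate entry is optimal exactly when $p$ is at least the \emph{certainty trigger}
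\[
\bar p:=e^{-\mu\delta_I}(C+rK_I).
\]
\end{enumerate}
\end{remark}

\section{The lowest entry price under arbitrary uncertainty}\label{Free}

Put $\kappa:=ce^{rh}/K$. Let $y$ solve
\[
y'(t)=-\kappa y(t-h)\ \text{ for } t>0,\qquad y(0)=1,\qquad y=0\ \text{ on }(-\infty,0),
\]
that is, $y(t)=\sum_{n\geq0,\,nh\leq t}(-\kappa)^n(t-nh)^n/n!$. Let $t_*\in(0,\infty]$ be the first positive zero of $y$, and define
\begin{equation}\label{e:pstar}
p_*:=K\Big/\int_0^{t_*}e^{-rt}y(t)\dd t.
\end{equation}

\begin{theorem}\label{t:Free}
For the problem \eqref{e:J}, the following are true.
\begin{enumerate}[{\rm (i)}]
\item Assume that $N=1$ or $rK\geq c(e^{rh}-1)$. If $\E P(t)\leq p<p_*$ for all $t$, then every strategy with $S_1=0$ falls short of $J$ by at least $e^{-r\delta_I}K(1-p/p_*)$.
\item For each $p>p_*$, there is a bounded nonnegative martingale $P$ with $P(0)=p$ for which immediate entry is optimal, whatever $N$ is.
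\item If $K\geq ch\,e^{1+rh}$, then $p_*=C+rK_I$. Otherwise $p_*<C+rK_I$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. On $[0,t_*)$, the function $y$ is nonincreasing and tends to $0$. (If $t_*=\infty$, a positive limit would contradict the equation.) Define $W(t):=\int_0^{t\wedge t_*}e^{-ru}y(u)\dd u$ for $t\geq0$, and $W(t):=0$ for $t<0$. Differentiation shows that
\begin{equation}\label{e:W}
KW'(t)+rKW(t)+cW(t-h)=K\qquad\text{for }0\leq t\leq t_*,
\end{equation}
where $W'$ is the right derivative. For $t>t_*$, the first two terms are constant and the third is nondecreasing. So the left side is at least $K$ on all of $[0,\infty]$.

\noindent 2. We prove (i). Use \eqref{e:Red}, and let $\xi$ have $S_1=0$, $T_1=T$ and $\E Y(\xi)>-\infty$. For $t\geq0$, let $\xi^t$ be given by Lemma \ref{l:Post} with $j=1$, $\tau=t\wedge T$ and $E=\{T\leq t\}$. If $N=1$, then $Z=0$. Otherwise, on $\{S'<\tau+h\}$,
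\[
Z\geq Ke^{-r(S'+h)}-c\int_{S'}^{S'+h}e^{-ru}\dd u\geq0
\]
by assumption. As $X\geq0$, we obtain, both on and outside $E$,
\[
e^{rh}\big(Y(\xi^t)-Y(\xi)\big)\geq-\int_0^te^{-ru}X(u+h)\dd u+c\int_0^{t\wedge(T-h)}e^{-ru}\dd u+K\big(1-e^{-rt}\one_{\{t<T\}}\big).
\]
Take expectations, and average over $t$ with the probability density $-y'(t)$ on $[0,t_*)$. Fubini's theorem, an integration by parts and Step 1 give
\[
\begin{split}
e^{rh}\Big(\sup_{\xi'}\E Y(\xi')-\E Y(\xi)\Big)&\geq-pW(t_*)+\E\big[cW(T-h)+KW'(T)+rKW(T)\big]\\
&\geq K(1-p/p_*).
\end{split}
\]

\noindent 3. We prove (iii). If $t_*=\infty$, then \eqref{e:W} gives $K=\bar cW(\infty)$, so $p_*=\bar c$. If $t_*<\infty$, then $h>0$ and $K=rKW(t_*)+cW(t_*-h)<\bar cW(t_*)$, so $p_*<\bar c$. It remains to show that $t_*=\infty$ if and only if $\kappa h\leq1/e$. This is the classical oscillation criterion \cite{GyLa91}, and we recall its proof.

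If $\kappa h\leq1/e$, choose $\gamma>0$ with $\gamma=\kappa e^{\gamma h}$. Then $z(t):=e^{\gamma t}y(t)$ satisfies $z(t)=1+\gamma\int_{t-h}^tz(u)\dd u$ for $t\geq0$, so it has no first positive zero. Suppose that $\kappa h>1/e$ and $y>0$ on $[0,\infty)$. The Laplace transform of $y$ is $1/(\lambda+\kappa e^{-\lambda h})$, which has no real singularity. For a nonnegative function, a finite abscissa of convergence is a singularity \cite[Chapter II]{Wi41}. Hence the formula holds for all real $\lambda$. This is impossible, because it tends to $0$ as $\lambda\to-\infty$.

\noindent 4. We prove (ii). If $t_*=\infty$, take a constant price. Otherwise, choose $\varepsilon\in(0,1)$ with $\varepsilon\bar c+(1-\varepsilon)p_*<p$, and set
\[
\Sigma(t):=\varepsilon+(1-\varepsilon)\frac{W(t_*-t)}{W(t_*)}.
\]
By \eqref{e:W}, the expression $c\Sigma(t+h)+rK\Sigma(t)-K\Sigma'(t)$ equals $\varepsilon\bar c+(1-\varepsilon)p_*$ for $t<t_*$ and $\varepsilon\bar c$ for $t>t_*$. So Lemma \ref{l:Coll} applies to the bounded martingale $P(t)=X(t)=p\one_{\{t<\zeta\}}/\Sigma(t)$.
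\end{proof}

\begin{corollary}\label{c:Free}
Let $N$ be arbitrary. There is a nonnegative martingale $P$ with $P(0)<C+rK_I$ for which immediate entry is optimal if and only if $K<ch\,e^{1+rh}$.
\end{corollary}
\begin{proof}
The inequality $K\geq ch\,e^{1+rh}$ implies $rK\geq c(e^{rh}-1)$. Now apply Theorem \ref{t:Free}.
\end{proof}

\section{The critical cost for Markov prices}\label{Markov}

In this section, we make the following assumption.
\begin{enumerate}
\item[(M)] $P$ is a time-homogeneous strong Markov process on $[0,\infty)$ or $(0,\infty)$ with $\E^pP(t)=pe^{\mu t}$, and $p\mapsto\E^p(k-P(t))^+$ is convex for all $k,t>0$.
\end{enumerate}
The convexity is obvious when the law of $P(t)/P(0)$ does not depend on $P(0)$, as for exponential L\'evy processes. For diffusions it is a well-known property \cite{BGW96}.

\begin{theorem}\label{t:Markov}
Let $N$ be arbitrary, $\mu<r$ and $e^{\mu h}\leq1+rh$. Put $\bar p=e^{-\mu\delta_I}(C+rK_I)$. The following are true.
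\begin{enumerate}[{\rm (i)}]
\item If $K\geq ch$ and {\rm (M)} holds, then immediate entry is not optimal at any price $p\in(0,\bar p)$.
\item If $K<ch$ and $\mu\geq0$, then there are a process satisfying {\rm (M)} and a price $p\in(0,\bar p)$ at which immediate entry is optimal.
\end{enumerate}
\end{theorem}

We work with $X=e^{\mu\delta_O}P$, for which $\bar p$ corresponds to the level $q:=e^{-\mu h}\bar c$. To prove the theorem, we need the following lemma.

\begin{lemma}\label{l:Delta}
Under the assumptions of Theorem {\rm\ref{t:Markov}(i)}, we have $q\geq c$. With $\tau:=\inf\{t\geq0:X(t)\geq q\}$, the function
\[
\Delta(x):=\E^x\int_0^\tau e^{-rt}\big(rK-(X(t+h)-c)^+\big)\dd t
\]
is nonnegative, and it is positive on $(0,q)$.
\end{lemma}
\begin{proof}
1. We have $\bar c\geq c(1+rh)\geq ce^{\mu h}$, so $q\geq c$. The function $\Pi(z,x):=\E^x(c-X(z))^+$ is convex in $x$ and takes values in $[0,c]$. Hence it is nonincreasing in $x$, and
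\begin{equation}\label{e:Put}
\Pi(z,x)-\Pi(z,q)\leq c(1-x/q)\qquad\text{for }x\leq q.
\end{equation}
Fix $x<q$, and define
\[
\Lambda:=\E^x\int_0^\tau e^{-rt}\Big(1-\frac{X(t)}q\Big)\dd t>0,\qquad A(z):=\E^x\int_0^\tau e^{-rt}\Pi(z,X(t))\dd t.
\]
Since $rK-(u-c)^+=\bar c-u-(c-u)^+$, the Markov property gives $\Delta(x)=\bar c\Lambda-A(h)$.

\noindent 2. Note that $e^{-rz}A(z)=\E^x\int_z^{\tau+z}e^{-rt}(c-X(t))^+\dd t$. By the strong Markov property,
\[
e^{-rz}A(z)=A(0)+\int_0^ze^{-rt}\big(\E^x[e^{-r\tau}\Pi(t,X(\tau))]-\Pi(t,x)\big)\dd t.
\]
We have $X(\tau)\geq q$ when $\tau<\infty$. Therefore, for almost every $z$,
\[
\begin{split}
A'(z)&\leq rA(z)+\E^x[e^{-r\tau}]\,\Pi(z,q)-\Pi(z,x)\\
&=r\E^x\int_0^\tau e^{-rt}\big(\Pi(z,X(t))-\Pi(z,q)\big)\dd t-\big(\Pi(z,x)-\Pi(z,q)\big)\\
&\leq rc\Lambda-\big(\Pi(z,x)-\Pi(z,q)\big),
\end{split}
\]
where we have used \eqref{e:Put} for the last step.

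\noindent 3. Integration over $[0,h]$ yields
\[
\Delta(x)\geq r(K-ch)\Lambda+\big(c\Lambda-A(0)\big)+\int_0^h\big(\Pi(z,x)-\Pi(z,q)\big)\dd z.
\]
All three terms are nonnegative; for the second, use \eqref{e:Put} and $\Pi(0,q)=0$. If $h=0$, the first term is positive. If $h>0$, right-continuity of the paths shows that the second is positive for $c\leq x<q$, and that the third is positive for $x<c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Markov}]
1. Let $x=e^{\mu\delta_O}p<q$, and let $\xi$ be a strategy with $S_1=0$ and at most $n<\infty$ rounds. We modify the rounds $j=n,n-1,\dots,1$ in this order, so that afterwards $X\geq q$ at every finite entry time from round $j$ on.

At stage $j$, put $\tau:=\inf\{t\geq S_j:X(t)\geq q\}$. The previous stage ensures that $\tau\leq S'$. Apply Lemma \ref{l:Post} with $E=\emptyset$. The time $\tau$ is $\F_{S'}$-measurable, and for $t\in[S',S'+h]$ the conditional mean of $X(t)$ given $\F_{S'}$ is at least $\min\{q,\bar c\}\geq c$. Hence $\E Z\geq0$. The other terms added to $Y(\xi)$ sum to at least
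\[
\int_{S_j+h}^{\tau+h}e^{-rt}\big(rK-(X(t)-c)^+\big)\dd t.
\]
So stage $j$ raises the expected payoff by at least $\E[e^{-r(S_j+h)}\Delta(X(S_j))]\geq0$. For $j=1$, this gain is $e^{-rh}\Delta(x)>0$, which depends neither on $\xi$ nor on $n$. By truncation, the same gap holds for strategies with infinitely many rounds. This proves (i).

\noindent 2. If $K<ch$, then $ce^{-\lambda h}+(r+\lambda)K<\bar c$ for small $\lambda>0$. Choose $xe^{\mu h}$ strictly between these two numbers, and apply Lemma \ref{l:Coll} with $\Sigma(t)=e^{-\lambda t}$. The resulting price satisfies (M). This proves (ii).
\end{proof}

\section{The effect of volatility on the triggers}\label{Diff}

Let $P$ solve \eqref{e:SDE}, in case (A) or (B). Then $X=e^{\mu\delta_O}P$ solves the same equation. The \emph{trigger strategy} $(p_O,p_I)$ is defined by $T_0:=0$ and, for $n\leq N$,
\[
S_n:=\inf\{t\geq T_{n-1}:P(t)\geq p_I\},\qquad T_n:=\inf\{t\geq S_n+h:P(t)\leq p_O\}.
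\]

\begin{theorem}\label{t:Mono}
Let $N=1$ or $N=\infty$. The following are true.
\begin{enumerate}[{\rm (i)}]
\item Assume that $K\geq ch$ and, if $N=\infty$, that $e^{\mu h}\leq1+rh$. In cases {\rm (A)} and {\rm (B)}, a trigger strategy $(p_O(\sigma),p_I(\sigma))$ is optimal for each $\sigma>0$, and immediate entry is optimal exactly when $P(0)\geq p_I(\sigma)$. The function $p_I$ is strictly increasing and the function $p_O$ is strictly decreasing on $(0,\infty)$.
\item Assume that $K<ch$, and consider case {\rm (A)} with $\mu$ sufficiently negative. For all small $\sigma>0$, a trigger strategy is optimal, and immediate entry is optimal exactly when $P(0)\geq p_I(\sigma)$. The limit $p_I(0^+)$ exists, and $p_I(\sigma)<p_I(0^+)$ for all small $\sigma>0$.
\end{enumerate}
\end{theorem}

We first hold the exit level fixed. For $a\in(0,c]$, define
\[
g(x):=(x-c)\one_{\{x>a\}},\quad G:=Q_hg,\quad\pi_x(f):=\frac{\int_0^xf\psi m\dd y}{\int_0^x\psi m\dd y},\quad M(x):=\pi_x(G).
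\]
The equation $M(b)=rK$ is the usual first order condition for a stopping threshold (compare \cite{Al01}).

\begin{lemma}\label{l:b}
The equation $M(b)=rK$ has a unique root $b=b(a,\sigma)$, at which $M-rK$ changes sign from $-$ to $+$. We have $G>rK$ on $[b,\infty)$ and $M'(b)>0$. The root is continuous and nonincreasing in $a$, and $C^1$ in $\sigma$. In addition,
\begin{equation}\label{e:Gb}
\frac{G(x)}x\leq\frac{G(b)}b\ \text{ for }x\leq b,\qquad bG'(b)\leq G(b)+c.
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$, neither $g-t$ nor $g-tx$ contains $(+,-)$, and $g+c-tx$ does not contain $(-,+)$. By \eqref{i:Sign} of Theorem \ref{t:Clas}, the same holds with $G$ in place of $g$. Thus $G^+$ and $G^+/x$ are nondecreasing, and the positive function $(G+c)/x$ is nonincreasing.

We also have $G(0^+)=0$ and $G\geq e^{\mu h}x-c$. Hence $\int_0^x(G-rK)\psi m\dd y$ first decreases from $0$ and then increases to $\infty$, and $G>rK$ from its zero on. This gives the root, the inequality $M'(b)>0$ and \eqref{e:Gb}. (If $h=0$, then $b>c$, so $G$ is smooth near $b$.) Finally, $M$ is continuous and nondecreasing in $a$, and the implicit function theorem applies in $\sigma$.
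\end{proof}

The next lemma is the main step. Volatility acts on $M$ in two ways: it changes the expected profit $G$ at the end of the delay, and it shifts the weights $\pi_x$ towards low prices. We show that the second effect wins.

\begin{lemma}\label{l:Key}
If $K\geq ch$, then $b(a,\sigma)$ is strictly increasing in $\sigma$ for each $a\in(0,c]$.
\end{lemma}
\begin{proof}
Fix $\sigma$, and write $b=b(a,\sigma)$ and $\pi=\pi_b$. A dot denotes $\partial_v$ with $a$ and $b$ held fixed. Since $M'(b)>0$, it suffices to show that
\begin{equation}\label{e:Mdot}
\dot M(b)=h\pi(\Gamma G)+\dot\pi(G)<0.
\end{equation}
If $h=0$, the first term is absent, and the estimates of $\pi(\Gamma G)$ below are not needed.

\noindent 1. We replace $G$ by an eigenfunction. By \eqref{e:Gb}, and because $G(x)/x\to0$ as $x\to0$, we have $0<\pi(G)/G(b)<\pi(x)/b$. By \eqref{i:Ratio} of Theorem \ref{t:Clas}, there are $\rho>0$ and a positive multiple $U$ of $u_\rho$ such that
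\[
U(b)=G(b),\qquad\pi(U)=\pi(G)=rK.
\]
For $t>0$, the function $g-tU$ is negative on $(0,a]$ and concave on $(a,\infty)$, so it does not contain $(+,-,+)$. As $Q_hU$ is a positive multiple of $U$, no $G-tU$ with $t>0$ contains this pattern either.

Put $H:=G-U$. If $H$ contained $(+,-)$ within $(0,b)$, then $G-tU$ would contain $(+,-,+)$ for $t$ slightly below $1$, with $b$ as the third point. Moreover, $\pi(H)=0$, and $H<0$ near $0$ by \eqref{i:Reg} of Theorem \ref{t:Clas}. Hence there is $x_0\in(0,b)$ with $H\leq0$ on $(0,x_0)$ and $H\geq0$ on $(x_0,b]$. Since $H(b)=0$,
\begin{equation}\label{e:Slope}
G'(b)\leq U'(b).
\end{equation}
Let $\ell$ be the logarithmic derivative in $v$ of the density of $\pi$. It is strictly decreasing by \eqref{i:Ratio} of Theorem \ref{t:Clas}. So $\dot\pi(H)=\pi((\ell-\ell(x_0))H)<0$, that is,
\begin{equation}\label{e:pidot}
\dot\pi(G)<\dot\pi(U).
\end{equation}

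\noindent 2. We estimate $\pi(\Gamma G)$. For $f=G$, $f=U$ and $f=x$, integration by parts gives
\begin{equation}\label{e:Parts}
\pi(\Gamma f)=k\big(\eta bf'(b)-f(b)+\pi(f)\big),
\end{equation}
where $k=\theta(\theta+1)$, $\eta=1/(\theta+1)$ in case (A), and $k=r/v$, $\eta=1/\Phi(k)$ in case (B). The choice $f=x$ gives $\pi(x)/b=1-\eta$. Therefore
\[
\gamma:=(1-\eta)\frac{U(b)}{\pi(U)}-1>0.
\]
Inserting first \eqref{e:Slope} and then \eqref{e:Gb} into \eqref{e:Parts}, we get
\[
\pi(\Gamma G)\leq\pi(\Gamma U)=\rho rK,\qquad\pi(\Gamma G)\leq k(\eta c-\gamma rK).
\]
Multiply the first inequality by $k\gamma$ and the second by $\rho$, and add. This gives
\begin{equation}\label{e:Theta}
\pi(\Gamma G)\leq c\Theta,\qquad\text{where }\Theta:=\frac{k\eta\rho}{\rho+k\gamma}>0.
\end{equation}
In the next two steps we prove that
\begin{equation}\label{e:Eig}
-r\,\dot\pi(U)/\pi(U)\geq\Theta.
\end{equation}
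Since $\pi(U)=rK$, the inequalities \eqref{e:pidot}, \eqref{e:Theta} and \eqref{e:Eig} then give $\dot M(b)<(ch-K)\Theta\leq0$, which is \eqref{e:Mdot}.

\noindent 3. In case (A), we have $\pi(U)/U(b)=\theta/(\theta+\lambda)$. So $\gamma=(\lambda-1)/(\theta+1)$ and $\Theta=\theta\lambda/(\theta+\lambda)$. By \eqref{e:theta} and $\beta>1$, we have $-r\dot\theta\geq\theta^2$. Hence
\[
-r\frac{\dot\pi(U)}{\pi(U)}=\frac{-r\dot\theta\,\lambda}{\theta(\theta+\lambda)}\geq\Theta.
\]

\noindent 4. In case (B), the density of $\pi$ is $ku_ks^{-2}/u_k'(b)$, and
\[
(\rho-k)\int_0^bu_\rho u_ks^{-2}\dd x=u_\rho'(b)u_k(b)-u_k'(b)u_\rho(b).
\]
Put $w(t):=k/(k+t)$. By \eqref{i:Krein} of Theorem \ref{t:Clas},
\begin{equation}\label{e:Spec}
\frac{\pi(U)}{U(b)}=\frac{k}{\Phi(k)}\cdot\frac{\Phi(\rho)-\Phi(k)}{\rho-k}=\eta\int\frac{w(t)\,t}{\rho+t}\,\nu(\mathrm{d}t),\qquad\frac1\eta=1+\int w\dd\nu.
\end{equation}
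The integral formula holds for $\rho=k$ by continuity. Let $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ denote averages under the probability measures proportional to $w\,\nu$ and $wt(\rho+t)^{-1}\nu$, respectively. Since $w$ decreases and $t/(\rho+t)$ increases, $\langle w\rangle_1\leq\langle w\rangle_0$. Using $k\partial_kw=w(1-w)$ in \eqref{e:Spec}, we find
\[
k\partial_k\log\pi(U)=\langle1-w\rangle_1-(1-\eta)\langle1-w\rangle_0\geq\eta\langle1-w\rangle_1.
\]
On the other hand, \eqref{e:Spec} gives $\gamma=\rho\langle1/t\rangle_1$. By Jensen's inequality,
\[
1+\frac{k\gamma}\rho=\Big\langle\frac1{1-w}\Big\rangle_1\geq\frac1{\langle1-w\rangle_1}.
\]
Thus $\Theta\leq k\eta\langle1-w\rangle_1\leq k^2\partial_k\log\pi(U)$. This is \eqref{e:Eig}, because $-r\partial_v=k^2\partial_k$.
\end{proof}

We now determine the exit level. Put $\alpha(a):=\int_a^\infty(y-c)\varphi m\dd y$, $D:=Rg-\alpha(a)\psi$ and $F:=Q_hD$. Then $D=0$ on $(0,a]$, and
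\begin{equation}\label{e:D}
D(x)=\int_a^x\big(\psi(x)\varphi(y)-\varphi(x)\psi(y)\big)(c-y)m(y)\dd y\qquad\text{for }x>a.
\end{equation}
Moreover,
\begin{equation}\label{e:F}
R(G-rK)=F-K+\alpha(a)e^{rh}\psi.
\end{equation}
By \eqref{i:Green} of Theorem \ref{t:Clas} and Lemma \ref{l:b}, the ratio $R(G-rK)/\psi$ attains its maximum at $b$ and nowhere else. The same is therefore true of $(F-K)/\psi$. We denote the maximum of the latter by $\varepsilon(a,\sigma)$.

\begin{lemma}\label{l:a}
Let $K>0$ be arbitrary. The functions $D$ and $F$ are quasi-concave. In $(0,c]$, the equation $\alpha(a)=0$ has a unique root $a_1$, and the equation $\varepsilon(a,\sigma)=0$ has a unique root $a_\infty$. They satisfy $a_1<a_\infty<c$, and both are strictly decreasing in $\sigma$.
\end{lemma}
\begin{proof}
1. Differentiating $(\LL-r)D=c-x$ on $(a,\infty)$, we get
\[
vs^2D'''+(2vss'+\mu x)D''-(r-\mu)D'=-1.
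\]
So $D'$ has no negative local minimum. Since $D'(a)=0$, it does not contain $(-,+)$. Thus $D$ is quasi-concave; equivalently, no $D-t$ with $t\in\mathbb{R}$ contains $(+,-,+)$. By \eqref{i:Sign} of Theorem \ref{t:Clas}, $F$ is quasi-concave as well.

\noindent 2. On $(0,c]$, the function $\alpha$ increases strictly from $-\infty$ to a positive value. This gives $a_1$. If $\sigma$ increases, the weight $\varphi m$ is multiplied by a strictly increasing function, by \eqref{i:Ratio} of Theorem \ref{t:Clas}. Then $\alpha$ becomes positive at the old root, so $a_1$ decreases strictly.

\noindent 3. By \eqref{e:D} and Lemma \ref{l:b}, $\varepsilon$ is continuous and strictly decreasing in $a$. For $a=c$, we have $D\leq0$, so $\varepsilon<0$. For $a=a_1$, \eqref{e:F} gives $\varepsilon=\int_b^\infty(G-rK)\varphi m\dd y>0$. This gives $a_\infty$.

\noindent 4. We show that $\partial_v\varepsilon<0$ whenever $\varepsilon=0$. It follows that $\varepsilon(a,\cdot)$ is negative to the right of any of its zeros, and hence that $a_\infty$ decreases strictly.

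If $\varepsilon=0$, then $F\leq K=F(b)$. So $F'(b)=0$ and $\Gamma F(b)\leq0$, and $F'\geq0$ on $(0,b)$ by Step 1. With $I:=Q_h\dot D$, we have
\[
\psi(b)\,\partial_v\varepsilon=\dot F(b)=h\Gamma F(b)+I(b).
\]
The function $\dot D$ is $C^1$, vanishes on $(0,a]$ and solves $(r-\LL)\dot D=\Gamma D$. By Gronwall's inequality, it has polynomial growth together with its derivatives. By \eqref{i:Reg} of Theorem \ref{t:Clas}, $(r-\LL)I=\Gamma F$, and $I$ and $F$ vanish at $0$ faster than any power, together with their derivatives. Variation of constants and integration by parts give
\[
I(b)=-\int_0^b\chi F''\dd y=\int_0^b\chi'F'\dd y,\qquad\chi:=\big(\psi(b)\varphi-\varphi(b)\psi\big)s^2m.
\]
In case (A), $\chi$ is a positive multiple of $b^\beta y^{1-\beta}-b^{-\theta}y^{1+\theta}$. In case (B), $s^2m$ is constant. In both cases $\chi'<0$. Since $F$ rises from $0$ to $K$ on $(0,b)$, we get $I(b)<0$.
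\end{proof}

\begin{lemma}\label{l:Ver}
Let $N\in\{1,\infty\}$, $a=a_N$ and $b=b(a,\sigma)$. If $N=\infty$, assume that $\min\{b,be^{\mu h}\}\geq c$. Then the trigger strategy with $p_O=e^{-\mu\delta_O}a$ and $p_I=e^{-\mu\delta_O}b$ is optimal, and immediate entry is optimal exactly when $X(0)\geq b$.
\end{lemma}
\begin{proof}
1. Define $V_1:=Rg$ and
\[
V_e:=e^{-rh}(Q_hV_1-K)=e^{-rh}R(G-rK),\qquad V_0:=e^{-rh}R\big((G-rK)\one_{[b,\infty)}\big).
\]
By Lemma \ref{l:b}, $e^{-rt}V_0(X(t))$ is a nonnegative supermartingale. By \eqref{i:Green} of Theorem \ref{t:Clas} and $M(b)=rK$, we have $V_0=V_e$ on $[b,\infty)$ and $V_0=\psi V_e(b)/\psi(b)>V_e$ on $(0,b)$.

\noindent 2. Put $V_*:=0$ if $N=1$, and $V_*:=V_0$ if $N=\infty$. We claim that $V_1\geq V_*$, with equality on $(0,a]$.

If $N=1$, then $V_1=0$ on $(0,a]$, and $V_1/\varphi$ is nondecreasing by \eqref{i:Green} of Theorem \ref{t:Clas}. Let $N=\infty$. For $x\geq b$, the inequality $g\geq x-c$ and the assumption on $b$ give
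\[
V_1(x)-V_0(x)=Ke^{-rh}+\E^x\int_0^he^{-rt}g(X(t))\dd t>0.
\]
On $(0,b]$, we have $V_0=\alpha(a)\psi$ by \eqref{e:F} and $F(b)=K$, so $V_1-V_0=D$. This function is quasi-concave, zero on $(0,a]$ and positive at $b$. The claim follows.

\noindent 3. For any round $(S,T)$, the strong Markov property gives
\[
\begin{split}
\E[e^{-rS}V_0(X(S))]&\geq\E[e^{-rS}V_e(X(S))]\\
&=\E\Big[\int_{S+h}^Te^{-rt}g(X(t))\dd t-Ke^{-r(S+h)}+e^{-rT}V_1(X(T))\Big]\\
&\geq\E\Big[\int_{S+h}^Te^{-rt}(X(t)-c)\dd t-Ke^{-r(S+h)}+e^{-rT}V_*(X(T))\Big].
\end{split}
\]
Sum over the rounds, using the supermartingale property between them. We get $\E^xY(\xi)\leq V_0(x)$ for every $\xi$, and $\E^xY(\xi)\leq V_e(x)$ if $S_1=0$. For the trigger strategy, every inequality is an equality. If $N=\infty$, then $T_n\to\infty$ because $a<b$, so the remainder $\E[e^{-rT_n}V_0(X(T_n))]$ tends to $0$. Thus the value is $V_0$, and the lemma follows from Step 1.
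\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Mono}]
1. Under the assumptions of (i), we check the hypothesis of Lemma \ref{l:Ver} for $N=\infty$. A convex function minus an affine function does not contain $(-,+,-)$, and $Q_t$ maps the affine functions onto themselves. So $Q_t$ preserves convexity, and (M) holds. Suppose that $b<q$, and let $\tau$ be the hitting time of $q$. Since $b$ maximizes $V_e/\psi$ and $g\leq(x-c)^+$,
\[
\begin{split}
V_e(b)\geq\E^b[e^{-r\tau}V_e(X(\tau))]&=V_e(b)+e^{-rh}\E^b\int_0^\tau e^{-rt}\big(rK-G(X(t))\big)\dd t\\
&\geq V_e(b)+e^{-rh}\Delta(b).
\end{split}
\]
This contradicts Lemma \ref{l:Delta}. Hence $b\geq q\geq c$ and $be^{\mu h}\geq\bar c>c$.

\noindent 2. Let $\sigma<\sigma'$. By Lemma \ref{l:a}, $a_N(\sigma')<a_N(\sigma)$. By Lemmas \ref{l:b} and \ref{l:Key},
\[
b(a_N(\sigma'),\sigma')\geq b(a_N(\sigma),\sigma')>b(a_N(\sigma),\sigma).
\]
Together with Lemma \ref{l:Ver}, this proves (i).

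\noindent 3. Consider case (A) with $\mu<0$, and let $v\to0$. By \eqref{e:theta},
\[
\theta=\theta_0-v\theta_0^2(\theta_0+1)/r+O(v^2),\qquad\theta_0:=r/|\mu|,
\]
and $1/\beta=O(v)$. Since $a_1=c(1-1/\beta)$, we have $c-a_N=O(v)$ for both values of $N$. The operators $Q_h$ and $f\mapsto(x\mapsto\pi_x(f))$ commute, so $M(x)=\E^x[\pi_{X(h)}(g)]$. Uniformly in $z\geq c$, we have $\pi_z(g)=n_\theta(z)+O(v^2)$, where
\[
n_\theta(z):=\theta\int_c^z(y-c)\Big(\frac yz\Big)^{\theta}\frac{\mathrm{d}y}y=\frac{\theta z}{\theta+1}-c+\frac c{\theta+1}\Big(\frac cz\Big)^\theta.
\]
Fix $z>c$, and start $X$ at $ze^{-\mu h}$. The event $\{X(h)<c\}$ makes a contribution that is exponentially small in $1/v$. Also $\E X(h)=z$ and $\E X(h)^{-\theta}=z^{-\theta}e^{v\theta(\theta+1)h}$. Therefore
\begin{equation}\label{e:Exp}
M(ze^{-\mu h})=n_\theta(z)+v\theta_0ch(c/z)^{\theta_0}+O(v^2).
\end{equation}
The function $n_{\theta_0}$ increases strictly from $0$ to $\infty$ on $[c,\infty)$. Let $z_0>c$ solve $n_{\theta_0}(z_0)=rK$. By \eqref{e:Exp} and Lemma \ref{l:b}, $be^{\mu h}\to z_0$. In particular, Lemma \ref{l:Ver} applies for small $v$.

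\noindent 4. Since $n_\theta/\theta$ decreases in $\theta$, we have $\theta\partial_\theta n_\theta\leq n_\theta$. So \eqref{e:Exp} gives
\[
M(z_0e^{-\mu h})-rK\geq v\theta_0\Big(ch(c/z_0)^{\theta_0}-(1+\theta_0)K\Big)+O(v^2).
\]
We have $c<z_0\leq(1+1/\theta_0)\bar c$. Hence the bracket tends to $ch-K>0$ as $\mu\to-\infty$. Fix any $\mu$ for which it is positive. Then $b<z_0e^{-\mu h}$ for all small $v$, by Lemma \ref{l:b}. This proves (ii).
\end{proof}

\begin{remark}
If $\delta_I=\delta_O$, the assumptions of Theorem \ref{t:Mono}(i) hold for all $K,c>0$. So, in cases (A) and (B) with $N\in\{1,\infty\}$, a common delay never reverses the effect of volatility, however long it is. This includes the model of \cite{Dix89}.
\end{remark}

\begin{example}
Take $r=0.025$, $\mu=0$, $C=1$, $K_I=6$, $K_O=0$, $\delta_I=6$, $\delta_O=0$ and $N=1$. Then $K=ch$, and the certainty trigger is $1.15$. By Theorem \ref{t:Markov}, no price satisfying (M) makes entry optimal below $1.15$. By Theorem \ref{t:Mono}, the entry trigger of every diffusion of type (B) rises with $\sigma$. Here $\kappa h>1$, so $t_*=h+1/\kappa\approx11.16$, and \eqref{e:pstar} gives $p_*\approx0.779$. By Theorem \ref{t:Free}, a suitable martingale makes entry optimal at any given price above $p_*$, and no martingale does so below $p_*$. To exclude entry below the certainty trigger for every martingale, the entry cost must be at least $6e^{1.15}\approx18.95$.
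\end{example}

\end{document}
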